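\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\FR}{\mathrm{FR}}

\title{Maximal patient benefit at a given error exponent in trials with a clinical target: an exact solution for two normal arms and close bounds for more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Response-adaptive designs move patients towards better arms, and this is commonly thought to cost power. We quantify the cost in trials of fixed size which seek the arm whose mean is closest to a clinical target, assuming normal responses with known variances. Power is measured on the large-deviation scale: in every scenario, the exponent of the error probability must be at least a prescribed multiple of the squared gap between the two best arms. For two arms, we find the smallest limiting share of patients that any such design gives to the inferior arm. It is given by an explicit one-dimensional minimization, and one allocation rule attains it in all scenarios with a unique best arm. With equal variances and the best arm half as far from the target as the other, about $90.4\%$ of the patients, and no more, can receive the best arm while the error exponent of equal allocation is kept. For $K\geq3$ arms with a common variance, keeping that exponent forces a share of at least $r_j^2/(2K-1)$ on inferior arm $j$, where $r_j$ is the distance of the best arm from the target divided by that of arm $j$. A simple index rule needs only $r_j^2/(2K-2)$. Both rules can be combined with any test for a fixed design, with an increase in type-I error rate and a loss of power that vanish uniformly over scenarios as the trial grows.
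\end{abstract}

\section{Introduction}
\label{sec:intro}

A clinical trial serves two groups of patients. Those who take part should receive the best treatment as often as possible, while those who come later need the trial to reach the right conclusion. Equal allocation serves the second group well. Response-adaptive designs try to do more for the first, and the power they may lose is one of the main objections to their use \citep{robertson}. It is therefore natural to ask how much patient benefit can be had at a given power.

\citet{caruso} study this trade-off for a continuous endpoint whose ideal value is a known clinical target $\gamma$, as for a biomarker that should be neither too low nor too high. The best arm is the one whose mean is closest to $\gamma$. They propose a family of weighted-entropy designs, WE$(p,\kappa)$, and derive its limiting allocation ratios. They also suggest choosing $\kappa$ by simulation, so as to maximize patient benefit while retaining a fraction of the power of fixed and equal randomization (FR). This leaves open how much patient benefit is possible outside that family, and whether any power must be given up to obtain it.

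In this work, we consider the large-sample version of their problem and optimize over all designs. Responses are normal with known variances, and power is measured by the exponential rate at which the error probability decays. For two arms we solve the problem exactly (Theorems \ref{th:lower} and \ref{th:reserve}). With equal variances, a design can keep the exponent of FR in every scenario and still give most patients the better arm. For $K\geq3$ arms with a common variance, we determine the necessary share of each inferior arm to within a factor $(2K-1)/(2K-2)$ (Corollary \ref{cor:multi}). These conclusions also hold for tests with strong control of the type-I error rate (Section \ref{sec:test}).

The classical way to balance the two objectives is to optimize an allocation proportion and then target it adaptively \citep{hu,baldi}. Large-deviation criteria for choosing the proportion are given by \citet{glynn} and \citet{azriel}. However, an adaptive design need not have the error exponent of the proportion it converges to \citep{li}. For adaptive selection of the largest mean, a fixed allocation is optimal for two normal arms \citep{kaufmann}, and equal allocation cannot be uniformly improved for two Bernoulli arms \citep{wang}. It can be improved for three or more normal arms \citep{imbens}, although no design then matches the best fixed allocation in every scenario \citep{degenne,goldberger}. These results concern the exponent, and do not optimize the benefit of the patients in the trial. \citet{zhong} study regret and selection error together, at the level of orders of magnitude. Sharp results are available when the trial size may depend on the data \citep{qin,yang}, which is also the setting in which \citet{garivier} study selection of the arm closest to a target. We are not aware of an earlier sharp frontier for the problem with a clinical target and a fixed trial size.

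Several of our tools come from this literature. The lower bounds use changes of measure \citep{kaufmann}. The idea of letting the response distribution change during the trial, and of assessing a design through its batch means, is from \citet{komiyama}, who characterize minimax exponents by a limit of optimization problems over functions. One step of our two-arm bound is the Gaussian form of the fact that adaptation does not improve the exponents for testing two simple hypotheses \citep{hayashi}. Our two-arm rule is related in spirit to the curtailed Bernoulli procedure of \citet{bechhofer}, which favours the better arm without changing the probability of correct selection, and to the budget checks of conservative bandits \citep{wu}. Our multi-arm rule modifies the thresholding index of \citet{locatelli}.

\section{Methodology}
\label{sec:method}

\subsection{Model assumptions}
\label{subsec:model}

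A trial allocates $N$ patients to $K\geq2$ arms. Responses on arm $j$ are independent $N_q(\mu_j,\sigma_j^2I)$ vectors, with $\sigma_j>0$ known, and are observed without delay. The case $q=1$ is that of a single endpoint, and our limits do not depend on $q$. We write $|\cdot|$ for the Euclidean norm, and $\sigma_{\min}$ and $\sigma_{\max}$ for the smallest and largest standard deviations.

A scenario is a vector $\mu=(\mu_1,\dots,\mu_K)$. Let $d_j=|\mu_j-\gamma|$, and let the gap $\delta(\mu)$ be the difference between the two smallest distances. When $\delta(\mu)>0$ there is a unique best arm $j^*$, and we set
\[
r_j=d_{j^*}/d_j\in[0,1),\qquad j\neq j^*.
\]

For each $N$, a design specifies an allocation rule and a final selection $\widehat j$. Allocations may depend on all earlier data and on external randomization. Let $N_j$ be the final size of arm $j$. As in \citet{caruso}, patient benefit is $PB=\mathbb E_\mu(N_{j^*}/N)$.

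\subsection{Power requirement}
\label{subsec:rate}

Let $\beta_N(\mu)=\Prob_\mu(\widehat j\neq j^*)$. We say that a design has \emph{rate} $\theta>0$ if
\begin{equation}
\label{eq:rate}
\liminf_{N\to\infty}-\frac1N\log\beta_N(\mu)\geq\frac{\theta\,\delta(\mu)^2}{2}\qquad\text{for every $\mu$ with }\delta(\mu)>0.
\end{equation}
In Section \ref{sec:test}, $\beta_N$ is replaced by the type-II error rate of a test.

By FR we mean the balanced design, with $N/K$ patients per arm up to rounding, which selects the sample mean closest to $\gamma$. By Cram\'er's theorem, it satisfies \eqref{eq:rate} with equality for
\[
\theta_{\FR}=\frac1{2(\sigma_1^2+\sigma_2^2)}\quad(K=2),\qquad
\theta_{\FR}=\frac1{2K\sigma^2}\quad(\text{common variance }\sigma^2).
\]
In these two cases we call $c=\theta/\theta_{\FR}$ the \emph{efficiency}. A design with efficiency $c$ has, in every scenario, at least the exponent of FR run on $cN$ patients.

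\subsection{The frontier for two arms}
\label{subsec:frontier}

Let $K=2$ and $\theta_j=\theta\sigma_j^2$. When $\sqrt{\theta_1}+\sqrt{\theta_2}\leq1$, define
\begin{equation}
\label{eq:su}
s(u)=\frac12\Bigl\{1+\theta_1-\theta_2+\sqrt{(1-\theta_1-\theta_2)^2-4\theta_1\theta_2u^2}\Bigr\},\qquad0\leq u\leq1,
\end{equation}
and, for $0\leq r<1$,
\begin{equation}
\label{eq:mstar}
m^*(r)=\frac{\theta_2\,r^2}{\displaystyle\min_{r\leq u<1}\Bigl\{1-\frac{\theta_1}{s(u)}+\frac{(u-r)^2}{1-u^2}\Bigr\}}\,.
\end{equation}
The minimum is attained, because the expression in braces tends to infinity as $u\to1$. It is positive, because $s(u)>\theta_1$.

\begin{theorem}
\label{th:lower}
Consider the model of Section \ref{subsec:model} with $K=2$.
\begin{enumerate}[(i)]
\item If $\theta>(\sigma_1+\sigma_2)^{-2}$, no design has rate $\theta$.
\item Let $0<\theta\leq(\sigma_1+\sigma_2)^{-2}$. Take any design with rate $\theta$ and any scenario with $\delta(\mu)>0$. Label the best arm as arm $1$ and let $r=d_1/d_2$. Then, for every $\varepsilon>0$,
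\[
\Prob_\mu\bigl(N_2/N\geq m^*(r)-\varepsilon\bigr)\to1 .
\]
\end{enumerate}
\end{theorem}

All proofs are collected in Section A of the Supplementary Material (SM).

The bound has two sources. First, the design must rule out the possibility that the apparently inferior arm lies exactly on target. Observations on the best arm help with this, so a design would like to collect many of them before it decides. Second, until it has decided, the design must hold back enough patients to recover if the data change course. The second requirement arises because $N$ is fixed, and the minimization in \eqref{eq:mstar} finds the moment at which it is most demanding.

\subsection{Allocation rule for two arms}
\label{subsec:reserve}

We now give a design which attains the bound, and call it the \emph{reserve rule}. It favours the leading arm whenever the patients held back would be enough to reach a decision.

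Here and below, let $B=\lceil N^{2/3}\rceil$ and $N_0=N-K-1$. Patients are treated in batches, each on one arm. A batch of $k$ patients on arm $j$ with sample mean $\bar x$ has \emph{weight} $k/N_0$ and \emph{standardized mean} $(\bar x-\gamma)/\sigma_j$. If the batches observed so far have weights $\omega_i$, arms $a_i$ and standardized means $x_i$, set
\[
s=\sum_{a_i=1}\omega_i,\qquad m=\sum_{a_i=2}\omega_i,\qquad S_j=\sum_{a_i=j}\omega_ix_i,\qquad Q=\sum_i\omega_i|x_i|^2 .
\]
We say that the trial is \emph{decided} if at least one of the following holds:
\[
(D_1)\quad s>\theta_1\ \text{ and }\ Q(s-\theta_1)\geq|S_1|^2;\qquad
(D_2)\quad m>\theta_2\ \text{ and }\ Q(m-\theta_2)\geq|S_2|^2 .
\]
The rule proceeds as follows, for $N$ large enough that step 1 can be carried out.

\begin{enumerate}[1)]
\item Give a burn-in batch of $B$ patients to each arm. Label as arm $1$ the arm whose sample mean is closer to $\gamma$, and label $\theta_1,\theta_2$ accordingly. With one further batch, bring arm $1$ to $\lceil s(1)N_0\rceil$ patients.
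\item While the trial is not decided, form a batch of $B$ patients, or of all those left if fewer remain. Let $b$ be the weight of the patients who will be left after it, and put $H=|S_1|^2/(s-\theta_1)$ and $A=H-Q>0$. Give the batch to arm $1$ if
\begin{equation}
\label{eq:check}
b>0,\qquad(m-\theta_2)\sqrt A\leq|S_2|\sqrt b,\qquad\bigl(|S_2|+\sqrt{bA}\bigr)^2\leq H(m+b-\theta_2).
\end{equation}
Otherwise give it to arm $2$.
\item Once the trial is decided, select the arm whose sample mean is closer to $\gamma$ if $\theta_1/s+\theta_2/m\leq1$. Otherwise select an arm $j$ for which $(D_j)$ holds. All remaining patients receive the selected arm.
\end{enumerate}

\begin{theorem}
\label{th:reserve}
Let $K=2$ and $0<\theta\leq(\sigma_1+\sigma_2)^{-2}$. For all large $N$, the reserve rule reaches a decision within $N$ patients whatever the responses. With $M=\lfloor N^{1/3}\rfloor+2$, it satisfies
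\begin{equation}
\label{eq:err2}
\beta_N(\mu)\leq\Prob\bigl(\chi^2_{qM}\geq N_0\,\theta\,\delta(\mu)^2\bigr)\qquad\text{whenever }\delta(\mu)>0,
\end{equation}
and so it has rate $\theta$. In every such scenario, with the best arm labelled as arm $1$, $N_2/N\to m^*(d_1/d_2)$ in probability.
\end{theorem}

Theorems \ref{th:lower} and \ref{th:reserve} show that the largest limiting patient benefit at rate $\theta$ is exactly $1-m^*(r)$. One design attains it in all these scenarios, so no averaging over plausible scenarios is needed to choose it. The case in which no efficiency is given up is of particular interest.

\begin{corollary}
\label{cor:two}
Let $K=2$, $\sigma_1=\sigma_2$ and $c=1$. The largest limiting patient benefit is $1-m^*(r)$, where
\[
m^*(r)=\frac{r^2}{4}\Bigg/\min_{r\leq u<1}\Bigl\{1-\frac1{2+\sqrt{1-u^2}}+\frac{(u-r)^2}{1-u^2}\Bigr\}.
\]
Moreover, $m^*(r)\sim\frac38r^2$ as $r\to0$, and $\frac12-m^*(r)\sim\frac34(1-r)^{2/3}$ as $r\to1$. For $0<r<1$,
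\[
m^\circ(r):=\frac{3+r^2-\sqrt{(1-r^2)(9-r^2)}}{8}<m^*(r)<\frac{r^2}2 .
\]
\end{corollary}

By Theorem \ref{th:lower}(i), FR has the best possible rate in this setting. Corollary \ref{cor:two} shows that it nevertheless gives the inferior arm more patients than necessary in every scenario with a unique best arm. The quantity $m^\circ(r)$ is the bound given by the usual change of measure over the whole trial (Section \ref{sm:cor} of the SM). That bound is therefore not attainable for any $0<r<1$.

\subsection{Multi-arm generalization}
\label{subsec:multi}

For general $K$, choose constants $0<\ell<\bar\ell$ such that
\begin{equation}
\label{eq:budget}
\ell\sum_{j=1}^K\sigma_j^2+(\bar\ell-\ell)\,\sigma_{\max}^2\leq1 .
\end{equation}
If arm $j$ currently has $n_j$ patients and sample mean $\bar x_j$, define its \emph{index} and its \emph{excess} by
\[
I_j=\min\Bigl\{\frac{n_j}{N_0\sigma_j^2},\,\ell\Bigr\}\,|\bar x_j-\gamma|^2,\qquad
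e_j=\Bigl(\frac{n_j-1}{N_0\sigma_j^2}-\ell\Bigr)_+ .
\]
The \emph{capped rule} starts with a burn-in of $B$ patients per arm, where $N$ is large enough that $B<\ell\sigma_{\min}^2N_0$. It then gives each patient to an arm with smallest index. As soon as $\sum_je_j\geq\bar\ell-\ell$, it selects the arm that received the last patient and gives that arm to all remaining patients.

Without the cap $\ell$, the index is proportional to $n_j|\bar x_j-\gamma|^2/\sigma_j^2$. This is the criterion of \citet{locatelli} with zero tolerance, and it also governs WE$(p,\kappa)$ in large samples when $\kappa>1$. The cap stops penalizing an arm for its sample size once the arm has enough observations.

\begin{theorem}
\label{th:multi}
Consider the model of Section \ref{subsec:model} with $K\geq2$.
\begin{enumerate}[(i)]
\item Let $0<\theta<\sigma_{\min}^{-2}$. For any design with rate $\theta$, any scenario with $\delta(\mu)>0$, any $j\neq j^*$ and any $\varepsilon>0$,
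\[
\Prob_\mu\Bigl(\frac{N_j}N\geq\frac{\theta\sigma_j^2r_j^2}{1-\theta\sigma_{\min}^2}-\varepsilon\Bigr)\to1 .
\]
\item Let $0<\ell<\bar\ell$ satisfy \eqref{eq:budget}, and put $\theta=\ell\bar\ell/(\ell+\bar\ell)$. For all large $N$, the capped rule makes its selection within $N$ patients and satisfies
\begin{equation}
\label{eq:errK}
\beta_N(\mu)\leq N^K\,\Prob\bigl(\chi^2_{qK}\geq N_0\,\theta\,\delta(\mu)^2\bigr)\qquad\text{whenever }\delta(\mu)>0,
\end{equation}
and so it has rate $\theta$. In every such scenario, $N_j/N\to\ell\sigma_j^2r_j^2$ in probability for each $j\neq j^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:multi}
Let $K\geq3$ arms have a common variance $\sigma^2$, and let $0<c\leq1$. Any design with efficiency $c$ gives each inferior arm $j$ a limiting share of at least
\[
\frac{c\,r_j^2}{2K-c}\,,
\]
in the sense of Theorem \ref{th:multi}(i). The capped rule with $\ell\sigma^2=c/(2K-2c)$ and $\bar\ell\sigma^2=1/2$ has efficiency $c$ and gives that arm the limiting share
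\[
\frac{c\,r_j^2}{2K-2c}\,.
\]
\end{corollary}

The two shares differ by a factor of at most $(2K-1)/(2K-2)$, for every inferior arm and every scenario with a unique best arm. This factor is $7/6$ for four arms and tends to one as $K$ grows. At $c=1$, the limiting patient benefit of the capped rule is one minus half the average of the $r_j^2$.

\section{Hypothesis testing procedure}
\label{sec:test}

\citet{caruso} test the null hypothesis that the two best arms are equally far from the target, that is, $H_0:\delta(\mu)=0$. We let a testing procedure either claim that a named arm is the unique best, or make no claim. Let $\alpha(\mu)$ be the probability of a false claim, which is the type-I error rate when $\delta(\mu)=0$. When $\delta(\mu)>0$, let $1-\beta(\mu)$ be the probability of the correct claim. For $K=2$, this is their two-components power.

A test gives a selection rule, by choosing arbitrarily when no claim is made. The lower bounds of Section \ref{sec:method} therefore apply to every test whose $\beta(\mu)$ satisfies \eqref{eq:rate}. Conversely, the adaptive rules can be combined with any test $\mathcal T$ based on predetermined arm sizes of at least $B$:

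\begin{enumerate}[1)]
\item Run the burn-in, and let $\widehat\delta$ be the gap computed from the $K$ sample means.
\item If $\widehat\delta<\sigma_{\max}N^{-1/6}$, complete the fixed design and apply $\mathcal T$.
\item Otherwise, continue with the adaptive rule and claim that the selected arm is the best.
\end{enumerate}

\begin{theorem}
\label{th:test}
Take the rule of Theorem \ref{th:reserve} or of Theorem \ref{th:multi}(ii), with selection error $\beta_N(\mu)$. There are constants $c_0>0$ and $N^\dagger$, which depend on neither $\mu$ nor $\mathcal T$, with the following property. For $N\geq N^\dagger$ and $\varepsilon_N=\exp(-c_0N^{1/3})$, the combined procedure satisfies
\begin{align*}
\alpha(\mu)&\leq\alpha_{\mathcal T}(\mu)+\varepsilon_N&&\text{for all }\mu,\\
\beta(\mu)&\leq\beta_{\mathcal T}(\mu)+\min\{\varepsilon_N,\beta_N(\mu)\}&&\text{whenever }\delta(\mu)>0.
\end{align*}
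In every scenario with $\delta(\mu)>0$, its limiting allocation is that of the adaptive rule.
\end{theorem}

Running $\mathcal T$ at level $\alpha-\varepsilon_N$ thus gives strong control at level $\alpha$, over all null scenarios. The power bound is uniform, so it also covers gaps of order $N^{-1/2}$, where power is moderate. There the combined procedure has, asymptotically, at least the power of $\mathcal T$.

For a concrete choice, let $\mathcal T$ claim arm $j$ when $j$ is the unique best arm at every point of the confidence ellipsoid
\begin{equation}
\label{eq:ellipsoid}
\Bigl\{\nu:\ \sum_in_i|\bar x_i-\nu_i|^2/\sigma_i^2\leq\chi^2_{qK,\,1-\alpha+\varepsilon_N}\Bigr\}.
\end{equation}
Its type-II error has rate $\theta_{\FR}$ under equal allocation in the two cases of Section \ref{subsec:rate}. For two arms with $n_j\propto\sigma_j$, it has rate $(\sigma_1+\sigma_2)^{-2}$ (Section \ref{sm:test} of the SM). Hence the frontier \eqref{eq:mstar} and the bounds of Corollary \ref{cor:multi} hold unchanged for tests of any fixed level $\alpha\in(0,1)$.

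\section{Illustration}
\label{sec:illustration}

We compare limiting allocations under a common variance. The numbers are evaluations of the formulas above, and no simulation is involved. By Theorem 3 of \citet{caruso}, the limiting shares of WE$(p,\kappa)$ are proportional to $d_j^{-2}$ for $\kappa\geq1$, and to $d_j^{-2/(2\kappa-1)}$ for $1/2<\kappa<1$.

Table \ref{tab:two} reports the case of two arms. At $r=0.5$, the reserve rule with $c=1$ gives the inferior arm less than half as many patients as WE with $\kappa\geq1$, and less than a fifth as many as FR.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$r=d_1/d_2$ & 0.25 & 0.50 & 0.75 & 0.90\\
\midrule
FR & 0.500 & 0.500 & 0.500 & 0.500\\
WE$(p,\kappa)$, $\kappa\geq1$ & 0.059 & 0.200 & 0.360 & 0.448\\
Reserve rule, $c=1$ (optimal) & 0.024 & 0.096 & 0.226 & 0.347\\
Bound $m^\circ(r)$, $c=1$ (not attainable) & 0.021 & 0.086 & 0.205 & 0.320\\
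Reserve rule, $c=0.8$ (optimal) & 0.017 & 0.067 & 0.153 & 0.222\\
\bottomrule
\end{tabular}
\caption{Limiting share of patients on the inferior arm, for two arms with equal variances.}
\label{tab:two}
\end{table}

For four arms, take $\gamma=0$ and $\mu=(1,1.1,1.2,3)$, the means used in Figure 2 of \citet{caruso}. The limiting patient benefit is $25\%$ for FR and $38.0\%$ for WE with $\kappa\geq1$. The capped rule with $c=1$ reaches $72.8\%$, and no design with $c=1$ exceeds $76.7\%$.

Values $1/2<\kappa<1$ give WE a higher patient benefit. However, the share of arm $j$ is then at most $r_j^{2/(2\kappa-1)}$, which is $o(r_j^2)$ as $r_j\to0$. By Theorem \ref{th:multi}(i), a design with these limiting shares does not have rate $\theta$ for any $\theta>0$.

\section{Discussion and future directions}
\label{sec:discussion}

In this work, we determined the largest limiting patient benefit compatible with the requirement \eqref{eq:rate} for two normal arms, and bounded it closely for more arms with a common variance. The target is what allows a gain with two arms at no cost in exponent. An arm which looks poor cannot be better than exactly on target, and this limits the evidence needed to drop it. As the target moves far from both arms, $r\to1$ and the gain in Corollary \ref{cor:two} disappears.

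The alternative scenarios in the proofs of Theorems \ref{th:lower}(ii) and \ref{th:multi}(i) move each mean only along its ray from $\gamma$. The bounds therefore remain valid when all means are known to satisfy $\mu_j\leq\gamma$. This covers selection of the largest mean when a best attainable value is known.

Some limitations remain. For $K\geq3$ we have not found the exact frontier, and our notion of power does not require the second-best arm to be identified. The optimality results are asymptotic. The burn-in size and the threshold in Section \ref{sec:test} were chosen for the proofs, and we make no claim about performance in trials of about one hundred patients. Normality and known variances are used throughout, and unknown variances can change large-deviation behaviour substantially \citep{li}. Finally, both rules are deterministic. Randomized versions that protect against time trends and selection bias would be a useful extension.

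\begin{thebibliography}{99}
\small
\bibitem[Azriel et~al.(2012)]{azriel} D.~Azriel, M.~Mandel and Y.~Rinott. Optimal allocation to maximize the power of two-sample tests for binary response. \emph{Biometrika}, 99:101--113, 2012.
\bibitem[Baldi Antognini and Giovagnoli(2010)]{baldi} A.~Baldi Antognini and A.~Giovagnoli. Compound optimal allocation for individual and collective ethics in binary clinical trials. \emph{Biometrika}, 97:935--946, 2010.
\bibitem[Bechhofer and Kulkarni(1982)]{bechhofer} R.~E. Bechhofer and R.~V. Kulkarni. Closed adaptive sequential procedures for selecting the best of $k\geq2$ Bernoulli populations. In \emph{Statistical Decision Theory and Related Topics III}. Academic Press, 1982.
\bibitem[Caruso and Mozgunov(2024)]{caruso} G.~Caruso and P.~Mozgunov. A response-adaptive multi-arm design for continuous endpoints based on a weighted information measure. arXiv:2409.04970, 2024.
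\bibitem[Degenne(2023)]{degenne} R.~Degenne. On the existence of a complexity in fixed budget bandit identification. In \emph{Conference on Learning Theory}, 2023.
\bibitem[Garivier et~al.(2017)]{garivier} A.~Garivier, P.~M\'enard and L.~Rossi. Thresholding bandit for dose-ranging: the impact of monotonicity. arXiv:1711.04454, 2017.
\bibitem[Glynn and Juneja(2004)]{glynn} P.~Glynn and S.~Juneja. A large deviations perspective on ordinal optimization. In \emph{Winter Simulation Conference}, 2004.
\bibitem[Goldberger(2026)]{goldberger} M.~Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
\bibitem[Hayashi(2009)]{hayashi} M.~Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Transactions on Information Theory}, 55:3807--3820, 2009.
\bibitem[Hu and Rosenberger(2006)]{hu} F.~Hu and W.~F. Rosenberger. \emph{The Theory of Response-Adaptive Randomization in Clinical Trials}. Wiley, 2006.
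\bibitem[Imbens et~al.(2025)]{imbens} G.~Imbens, C.~Qin and S.~Wager. Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329, 2025.
\bibitem[Kaufmann et~al.(2016)]{kaufmann} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{Journal of Machine Learning Research}, 17:1--42, 2016.
\bibitem[Komiyama et~al.(2022)]{komiyama} J.~Komiyama, T.~Tsuchiya and J.~Honda. Minimax optimal algorithms for fixed-budget best arm identification. In \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem[Li and Wan(2026)]{li} Z.~Li and Y.~Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
\bibitem[Locatelli et~al.(2016)]{locatelli} A.~Locatelli, M.~Gutzeit and A.~Carpentier. An optimal algorithm for the thresholding bandit problem. In \emph{International Conference on Machine Learning}, 2016.
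\bibitem[Qin and Russo(2024)]{qin} C.~Qin and D.~Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.
\bibitem[Robertson et~al.(2023)]{robertson} D.~S. Robertson, K.~M. Lee, B.~C. L\'opez-Kolkovska and S.~S. Villar. Response-adaptive randomization in clinical trials: from myths to practical considerations. \emph{Statistical Science}, 38:185--208, 2023.
\bibitem[Wang et~al.(2024)]{wang} P.-A. Wang, K.~Ariu and A.~Proutiere. On universally optimal algorithms for A/B testing. In \emph{International Conference on Machine Learning}, 2024.
\bibitem[Wu et~al.(2016)]{wu} Y.~Wu, R.~Shariff, T.~Lattimore and C.~Szepesv\'ari. Conservative bandits. In \emph{International Conference on Machine Learning}, 2016.
\bibitem[Yang et~al.(2024)]{yang} J.~Yang, V.~Y.~F. Tan and T.~Jin. Best arm identification with minimal regret. arXiv:2409.18909, 2024.
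\bibitem[Zhong et~al.(2021)]{zhong} Z.~Zhong, W.~C. Cheung and V.~Y.~F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. arXiv:2110.08627, 2021.
\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}

\section{Proofs}

We take $\gamma=0$ without loss of generality. A scenario is also described by its standardized means $z_j=\mu_j/\sigma_j$, and we write $E(z)=\theta\,\delta(\mu)^2$. For two arms,
\[
E(z)=\bigl(\sqrt{\theta_1}\,|z_1|-\sqrt{\theta_2}\,|z_2|\bigr)^2 .
\]
We use the standard Gaussian concentration bound
\begin{equation}
\label{eq:chi}
\Prob(\chi^2_k\geq x)\leq\exp\bigl\{-\tfrac12(\sqrt x-\sqrt k)_+^2\bigr\}.
\end{equation}

\subsection{Two preliminary results}

Let $J_i$ be the arm of patient $i$, and let $Y_i$ be that patient's response divided by $\sigma_{J_i}$.

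\begin{lemma}
\label{lem:change}
Take a design with rate $\theta$. Let $\widetilde\Prob_N$ be a law of the trial under this design in which $Y_i$ is $N_q(y_i,I)$ given the past and $J_i$. Here $y_i$ is determined by the past and $J_i$, and is bounded uniformly in $i$ and $N$. Let $z'$ be a scenario with a unique best arm, and let $G_N$ be events with $\limsup_N\widetilde\Prob_N(G_N)>0$. Suppose that, on $G_N$, the selected arm is not the best arm of $z'$ and
\[
\sum_{i=1}^N|y_i-z'_{J_i}|^2\leq N\xi .
\]
Then $\xi\geq E(z')$.
\end{lemma}

\begin{proof}
The allocation probabilities cancel in the likelihood ratio, so
\[
\log\frac{d\widetilde\Prob_N}{d\Prob_{z'}}=\frac12\sum_i|y_i-z'_{J_i}|^2+\sum_i\langle y_i-z'_{J_i},\,Y_i-y_i\rangle .
\]
Under $\widetilde\Prob_N$ the last sum is a martingale with variance $O(N)$. It is therefore at most $N^{2/3}$ with probability tending to one, and
\[
\Prob_{z'}(G_N)\geq\exp(-N\xi/2-N^{2/3})\,\{\widetilde\Prob_N(G_N)-o(1)\}.
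\]
The left side is at most the selection error at $z'$. Comparing with \eqref{eq:rate} along a subsequence on which $\widetilde\Prob_N(G_N)$ is bounded away from zero gives the claim.
\end{proof}

For the second result, let $\sqrt{\theta_1}+\sqrt{\theta_2}\leq1$ and $0<r<1$. The function $s(u)$ in \eqref{eq:su} is continuous and strictly decreasing. It is the larger root of
\begin{equation}
\label{eq:root}
(s-\theta_1)(1-s-\theta_2)=\theta_1\theta_2u^2 ,
\end{equation}
so $0<1-s(u)-\theta_2\leq s(u)-\theta_1$ for $u>0$. Define $w>0$ by $\theta_1w^2=\theta_2r^2$. When $r=d_1/d_2$, this means $w=|z_1|/|z_2|$. For $s>\theta_1$, let
\[
h(s)=\frac{\theta_2r^2s}{s-\theta_1},\qquad H(s)=sw^2+h(s)=\frac{w^2s^2}{s-\theta_1}.
\]
The function $h$ is strictly decreasing.

\begin{lemma}
\label{lem:algebra}
For $u\in[r,1]$, write $s=s(u)$, $h=h(s)$, $P=1-s$ and $L=\sqrt{H(s)(P-\theta_2)}$. Then $P>h$, and
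\[
\psi(m)=m+\sqrt{(P-m)(h-m)}
\]
is strictly decreasing on $[0,h]$ and equals $L$ at exactly one point $m(u)$. Moreover, $m(r)=h(s(r))$ and $\max_{r\leq u\leq1}m(u)=m^*(r)$.
\end{lemma}

\begin{proof}
Since $H(s)=hs/\theta_1$, equation \eqref{eq:root} gives $L=hu/r$. It also gives
\[
\frac{hu^2}{r^2}=\theta_2u^2+\frac{\theta_1\theta_2u^2}{s-\theta_1}=\theta_2u^2+P-\theta_2,
\qquad\text{that is,}\qquad P=\theta_2(1-u^2)+\frac{hu^2}{r^2}.
\]
Thus $P>h$, because $r\leq u\leq1$ and $r<1$. Also
\[
Ph-L^2=h\theta_2(1-u^2)\geq0,\qquad P+h-2L=\theta_2(1-u^2)+\frac{h(u-r)^2}{r^2}>0 .
\]
On $[0,h)$ we have $\psi'(m)=1-(P+h-2m)/\{2\sqrt{(P-m)(h-m)}\}$, which is negative by the inequality of arithmetic and geometric means. Since $\psi(h)=h\leq L\leq\sqrt{Ph}=\psi(0)$, the point $m(u)$ exists and is unique. Solving $(P-m)(h-m)=(L-m)^2$ gives $m(u)=(Ph-L^2)/(P+h-2L)$. Hence $m(1)=0$, $m(r)=h(s(r))$ and, for $u<1$,
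\[
\frac{\theta_2r^2}{m(u)}=\frac{\theta_2r^2}{h}+\frac{(u-r)^2}{1-u^2}=1-\frac{\theta_1}{s(u)}+\frac{(u-r)^2}{1-u^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\begin{proof}
(i) Here $\sqrt{\theta_1}+\sqrt{\theta_2}>1$, so there is $x\in[0,1]$ with $x^2<\theta_1$ and $(1-x)^2<\theta_2$. For a unit vector $v$, let $z'=(v,0)$ and $z''=(0,v)$. Their best arms are $2$ and $1$, with $E(z')=\theta_1$ and $E(z'')=\theta_2$. Generate the trial from $(1-x)z'+xz''$. On either arm, the mean is at distance $x$ from that of $z'$ and $1-x$ from that of $z''$. One arm is selected with probability at least $1/2$ for infinitely many $N$. Lemma \ref{lem:change}, applied to the scenario in which that arm is wrong, shows that the design cannot have rate $\theta$.

\medskip
(ii) The case $r=0$ is trivial, so let $r>0$. Multiplying all the means below by a constant multiplies both $\xi$ and $E$ in Lemma \ref{lem:change} by its square. We may therefore write the true standardized means as $z=(wv_1,v_2)$, with $v_1,v_2$ unit vectors.

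Suppose that, for some $\bar m<m^*(r)$, the probability $\Prob_z(N_2\leq\bar mN)$ is bounded away from zero along a subsequence. Choose $u$ with $m(u)=m^*(r)$, and use the notation of Lemma \ref{lem:algebra}.

\emph{Step 1: a state reached by the design.} Let $\tau$ be the time at which arm $1$ receives its $\lceil sN\rceil$-th patient, and let $n_2(\tau)$ be the size of arm $2$ at that time. Since $\bar m<m(u)\leq h<1-s$, the event $N_2\leq\bar mN$ implies $\tau\leq N$ and $n_2(\tau)/N\in[0,\bar m]$. Along a further subsequence, the laws of $n_2(\tau)/N$ restricted to this event converge weakly to a non-zero measure on $[0,\bar m]$. Let $m$ be a point of its support. For every $\eta>0$, the event
\[
G_N=\{\tau\leq N,\ |n_2(\tau)/N-m|<\eta\}
\]
has probability bounded away from zero along this subsequence, for large $N$. It is determined by the history up to time $\tau$.

\emph{Step 2: two scenarios that remain plausible.} Put
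\[
A=h-m,\qquad b=P-m,\qquad t=\sqrt{A/b},\qquad\psi=\psi(m)=m+bt .
\]
Then $0<A<b$, so $0<t<1$. Since $m<m(u)$, we have $\psi>L$. Define
\[
a=\frac{ws}{s-\theta_1},\qquad a'=\frac{\psi}{P-\theta_2},\qquad z'=(av_1,0),\qquad z''=(0,a'v_2).
\]
Arm $2$ is best in $z'$, with $E(z')=\theta_1a^2$. Arm $1$ is best in $z''$, with $E(z'')=\theta_2a'^2$. We have $a<a'$, because
\[
a^2=\frac{H(s)}{s-\theta_1}\leq\frac{H(s)}{P-\theta_2}=\frac{L^2}{(P-\theta_2)^2}<a'^2 .
\]
We also have $t<a'$, because $t(P-\theta_2)=bt+t(m-\theta_2)<\psi$. Using $\theta_1a^2-s(a-w)^2=h=m+bt^2$ and $m+b=P$, we find
\begin{align}
s(a-w)^2+m+bt^2&=E(z'),\label{eq:cost1}\\
sw^2+m(1-a')^2+b(a'-t)^2&=E(z'')+H(s)-2a'\psi+(P-\theta_2)a'^2\nonumber\\
&=E(z'')+\frac{L^2-\psi^2}{P-\theta_2}<E(z'').\label{eq:cost2}
\end{align}
Now replace $t$ by a slightly smaller $t'>0$. The left sides of \eqref{eq:cost1} and \eqref{eq:cost2} become numbers $\xi'<E(z')$ and $\xi''<E(z'')$.

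\emph{Step 3: the continuation.} Let $\widetilde\Prob_N$ use the means $z$ up to time $\tau$, and the means $y=(1-x)z'+xz''$ afterwards, where $x=t'/a'\in(0,1)$. Then $\widetilde\Prob_N(G_N)=\Prob_z(G_N)$. Since $a<a'$, on either arm $j$ we have
\[
|y_j-z'_j|\leq t',\qquad|y_j-z''_j|\leq a'-t' .
\]
Hence, however the remaining patients are allocated, on $G_N$
\[
\frac1N\sum_i|y_i-z'_{J_i}|^2\leq\xi'+O(\eta)+o(1),\qquad
\frac1N\sum_i|y_i-z''_{J_i}|^2\leq\xi''+O(\eta)+o(1),
\]
where $y_i$ is the mean for patient $i$, as in Lemma \ref{lem:change}. Fix $\eta$ so small that the right sides are eventually below constants smaller than $E(z')$ and $E(z'')$, respectively. At least one of $G_N\cap\{\widehat j=1\}$ and $G_N\cap\{\widehat j=2\}$ has a $\widetilde\Prob_N$-probability that does not tend to zero. The first case contradicts Lemma \ref{lem:change} for $z'$, and the second contradicts it for $z''$.
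\end{proof}

\subsection{Proof of Theorem \ref{th:reserve}}

For the batches observed so far and any scenario $z$, let
\[
C(z)=\sum_i\omega_i|x_i-z_{a_i}|^2=V+s|z_1-\bar z_1|^2+m|z_2-\bar z_2|^2 ,
\]
where $\bar z_1=S_1/s$, $\bar z_2=S_2/m$ and $V=Q-|S_1|^2/s-|S_2|^2/m\geq0$. Minimizing a quadratic shows that
\begin{equation}
\label{eq:axis}
(D_1)\iff s>\theta_1\ \text{ and }\ C(z_1,0)\geq\theta_1|z_1|^2\ \text{ for all }z_1,
\end{equation}
and likewise for $(D_2)$. A decided state therefore remains decided if none of $s$, $m$ and the function $C$ decreases.

\begin{lemma}
\label{lem:decided}
Let $s,m>0$ and $k=\theta_1/s+\theta_2/m$.
\begin{enumerate}[(i)]
\item If $k\leq1$, the state is decided.
\item In a decided state, $C(z)\geq E(z)$ for every scenario $z$ whose unique best arm differs from the arm selected in step 3.
\item Suppose that $s>\theta_1$, that the state is not decided, and that \eqref{eq:check} holds. Then one further batch of weight $b$ on arm $2$ gives a decided state, whatever its mean.
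\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $s>\theta_1$ and $m>\theta_2$. If both $(D_1)$ and $(D_2)$ failed, we would have $Q\geq|S_1|^2/s+|S_2|^2/m>Q(2-k)\geq Q$.

\medskip
(ii) By symmetry, suppose that arm $1$ is selected, so that $\sqrt{\theta_1}|z_1|>\sqrt{\theta_2}|z_2|$. If $k\leq1$, the selection rule gives $\sqrt{\theta_1}|\bar z_1|\leq\sqrt{\theta_2}|\bar z_2|$. By the triangle and Cauchy--Schwarz inequalities,
\[
\sqrt{E(z)}\leq\sqrt{\theta_1}\,|z_1-\bar z_1|+\sqrt{\theta_2}\,|z_2-\bar z_2|\leq\sqrt{k\,C(z)}\leq\sqrt{C(z)} .
\]

If $k>1$, then $(D_1)$ holds. We have $C(z)-E(z)\geq F(|z_1|,|z_2|)$, where
\[
F(p_1,p_2)=V+s(p_1-|\bar z_1|)^2+m(p_2-|\bar z_2|)^2-(\sqrt{\theta_1}\,p_1-\sqrt{\theta_2}\,p_2)^2 .
\]
It suffices to show that $F\geq0$ on the cone $\sqrt{\theta_1}\,p_1\geq\sqrt{\theta_2}\,p_2\geq0$. On the edge $\sqrt{\theta_1}\,p_1=\sqrt{\theta_2}\,p_2$ this is clear. On the edge $p_2=0$ it follows from \eqref{eq:axis}, with $z_1$ taken in the direction of $\bar z_1$. Every other point of the cone lies on a segment with direction $(\sqrt{\theta_1}/s,-\sqrt{\theta_2}/m)$ that joins the two edges. The second derivative of $F$ in this direction is $2(k-k^2)<0$. So $F$ is concave on the segment and non-negative at both ends.

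\medskip
(iii) The last inequality in \eqref{eq:check} implies $m+b>\theta_2$. Let $t$ be the norm of the standardized mean of the new batch. Then $Q$ becomes $Q+bt^2$, the quantities $S_1$ and $s$ are unchanged, and $|S_2|$ becomes at most $|S_2|+bt$. If $t\geq t_0:=\sqrt{A/b}$, then $Q+bt^2\geq H$ and $(D_1)$ holds. For $t<t_0$, consider
\[
g(t)=(Q+bt^2)(m+b-\theta_2)-(|S_2|+bt)^2,\qquad g'(t)=2b\{(m-\theta_2)t-|S_2|\}.
\]
The second inequality in \eqref{eq:check} gives $g'\leq0$ on $[0,t_0]$, and the third gives $g(t_0)\geq0$. Hence $g(t)\geq0$ and $(D_2)$ holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reserve}]
\emph{A decision is reached.} Let $T$ be the weight of the patients not yet treated. We show that the following property holds throughout step 2:
\begin{center}
$(\ast)$\quad one batch of weight $T$ on arm $2$ would give a decided state, whatever its mean.
\end{center}
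After step 1 we have $s\geq s(1)$ and $m+T\geq1-s(1)$. Equation \eqref{eq:root} with $u=1$ says that $\theta_1/s(1)+\theta_2/(1-s(1))=1$. So $(\ast)$ holds by Lemma \ref{lem:decided}(i).

Suppose that a batch of weight $\omega=T-b$ goes to arm $1$. By Lemma \ref{lem:decided}(iii), a batch of weight $b$ on arm $2$ would decide the trial even without these new data. The new data only increase $s$ and $C$, so $(\ast)$ is preserved.

Suppose instead that the batch goes to arm $2$ and has standardized mean $x$. For any $y$ and $z_2$,
\[
\omega|x-z_2|^2+b|y-z_2|^2\geq T\,|(\omega x+by)/T-z_2|^2 .
\]
Thus the two batches give the same $m$ as a single pooled batch of weight $T$, and a function $C$ that is at least as large. Again $(\ast)$ is preserved. When $T=0$, property $(\ast)$ says that the trial is decided.

\medskip
\emph{Error bound.} At most $M$ batches precede the decision: at most $N/B\leq N^{1/3}$ of size $B$, the further batch in step 1, and possibly one short batch. The arm and size of each batch are fixed before its responses are seen. Under the true scenario $z$, each residual $\sqrt{N_0\omega_i}\,(x_i-z_{a_i})$ is therefore $N_q(0,I)$ given the past. Pad the sequence to length $M$ with independent standard normal vectors. This shows that $N_0C(z)$, evaluated at the decision, is at most a $\chi^2_{qM}$ variable. By Lemma \ref{lem:decided}(ii), a wrong selection implies $C(z)\geq E(z)$, which proves \eqref{eq:err2}. Since $M=o(N)$, the rate follows from \eqref{eq:chi}.

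\medskip
\emph{Limiting allocation.} Fix a true scenario $z$ with best arm $1$, and let $r=d_1/d_2$. Conditions $(D_1)$, $(D_2)$ and \eqref{eq:check} are homogeneous in the data, so we measure all means in units of $|z_2|$. Then $|z_1|=w$ and $|z_2|=1$. For $r=0$, we take $w=0$ and $h=0$.

Since $M=o(N)$, there are numbers $\eta_N\to0$ for which the following event $\Omega_N$ has probability tending to one: step 1 labels the best arm as arm $1$, and $C(z)\leq\eta_N$ at the decision. On $\Omega_N$, the Cauchy--Schwarz and triangle inequalities give
\begin{equation}
\label{eq:typical}
|S_1|=sw+o(1),\qquad|S_2|=m+o(1),\qquad Q=sw^2+m+o(1),
\end{equation}
uniformly over all states up to the decision.

Fix $\bar m>m^*(r)$. We claim that, on $\Omega_N$ and for large $N$, the weight $m$ does not exceed $\bar m$ up to the decision. Suppose not, and consider the batch that first takes $m$ above $\bar m$. The batches of step 2 have weight $o(1)$. Along a subsequence we thus obtain undecided states that satisfy \eqref{eq:typical} and violate \eqref{eq:check}, in which the weights of the two arms converge to some $s\geq s(1)$ and to $\bar m$. In these states
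\[
H\to H(s),\qquad A\to h(s)-\bar m,\qquad b\to1-s-\bar m .
\]
Since $A>0$, we have $h(s)\geq\bar m$. This is already impossible if $r=0$.

If $r>0$, Lemma \ref{lem:algebra} gives $h(s)\geq\bar m>m^*(r)\geq h(s(r))$. Hence $s<s(r)$, and so $s=s(u)$ for some $u\in(r,1]$. Because $P>h$, the limit of $b$ exceeds the limit of $A$. The first two inequalities in \eqref{eq:check} therefore hold strictly in the limit. Because $m(u)<\bar m\leq h$, we have $\psi(\bar m)<L$, so the third also holds strictly in the limit. Then \eqref{eq:check} holds for large $N$, a contradiction which proves the claim.

After the decision, all patients receive the selected arm, which is correct with probability tending to one. Hence $\Prob_z(N_2/N\leq\bar m)\to1$. Theorem \ref{th:lower}(ii) supplies the matching lower bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:two}}
\label{sm:cor}

\begin{proof}
Here $\theta_1=\theta_2=1/4$ and $s(u)=(2+v)/4$, with $v=\sqrt{1-u^2}$. This gives the formula. The expression to be minimized is
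\[
f(u)=\frac12+\frac{v}{4+2v}+\frac{(u-r)^2}{v^2}>\frac12,
\]
so $m^*(r)<r^2/2$ for $r>0$.

At $r=0$ we have $f(u)\geq\frac23-u^2/6+u^2/v^2\geq\frac23=f(0)$. The minimum is continuous at $r=0$, because the minimizers stay away from $u=1$. Hence $m^*(r)\sim3r^2/8$.

Now let $\eta=1-r\to0$, and note that $0\leq1-u\leq v^2$. For $v=O(\eta^{2/3})$ we therefore have $u-r=\eta\{1+o(1)\}$, and
\[
f(u)=\tfrac12+\{1+o(1)\}\bigl(v/4+\eta^2/v^2\bigr).
\]
The last bracket has minimum $\frac34\eta^{2/3}$, at $v=2\eta^{2/3}$. Since $f(u)\geq\frac12+v/6$, every minimizer of $f$ has $v=O(\eta^{2/3})$. Thus $\min f=\frac12+\{\frac34+o(1)\}\eta^{2/3}$, which gives the second asymptotic formula.

Finally, let $0<r<1$ and suppose that the limiting share of arm $2$ is $m<1/2$. Lemma \ref{lem:change}, with the true means $z$ used throughout the trial, requires
\[
(1-m)|z_1-z_1'|^2+m|z_2-z_2'|^2\geq E(z')
\]
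for all $z'$ whose best arm is $2$. By \eqref{eq:axis} and Lemma \ref{lem:decided}(ii), applied to noise-free batches, this is equivalent to $(D_1)$, that is, to $m\geq h(1-m)$. The smallest such $m$ is the smaller root of $4m^2-(3+r^2)m+r^2$, which is $m^\circ(r)$. The value $m=h(s(r))$ satisfies $m>h(1-m)$, because $1-m>s(r)$ by Lemma \ref{lem:algebra}. Hence $m^\circ(r)<h(s(r))\leq m^*(r)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:multi} and Corollary \ref{cor:multi}}

\begin{proof}[Proof of Theorem \ref{th:multi}]
(i) Write $d=d_{j^*}$, and assume $d>0$, since otherwise there is nothing to prove. Let $\lambda=\sigma_{\min}^{-2}$ and $g=\lambda d/(\lambda-\theta)$. Define a scenario $\mu'$ by
\[
\mu'_j=0,\qquad\mu'_i=\max\{1,g/d_i\}\,\mu_i\quad(i\neq j).
\]
Its best arm is $j$, and $\delta(\mu')\geq g$. Also $|\mu_i'-\mu_i|\leq g-d$ for $i\neq j$.

Suppose that $\Prob_\mu(N_j\leq mN)$ does not tend to zero. Since $\beta_N(\mu)\to0$, the same is true of the probability of $G_N=\{N_j\leq mN,\ \widehat j=j^*\}$. Lemma \ref{lem:change}, with $\widetilde\Prob_N=\Prob_\mu$, gives
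\[
m\,d_j^2/\sigma_j^2\geq\theta g^2-\lambda(g-d)^2=\frac{\theta d^2}{1-\theta\sigma_{\min}^2},
\]
which is the stated bound.

\medskip
(ii) \emph{A selection is made.} We always have $n_j\leq1+N_0\sigma_j^2(\ell+e_j)$. While $\sum_je_j<\bar\ell-\ell$, condition \eqref{eq:budget} gives $\sum_jn_j\leq K+N_0<N$. So a further patient is available until the rule makes its selection.

\medskip
\emph{Error bound.} We first show that, at each allocation made by the index, every arm other than the chosen one has index at least $I^*$, the largest value taken so far by the minimal index. This is clear at the first such allocation. Between two allocations only the index of the chosen arm changes. If it is then below $I^*$, that arm is chosen again and $I^*$ is unchanged. Otherwise all indices are at least $I^*$, and their minimum becomes the new $I^*$. The claim follows by induction.

Let $I^*$ now be its value at the last allocation made by the index, and put $x=\sqrt{I^*/\ell}$. Write $\bar x_{i,k}$ for the mean of the first $k$ responses on arm $i$, and take $n_i$ and $e_i$ at the time of selection. Suppose that the best arm $j=j^*$ is not selected, and write $\delta=\delta(\mu)$. Arm $j$ did not receive the last patient, so $I_j\geq I^*$ and $e_j<\bar\ell-\ell$.

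Put $t_j=n_j/(N_0\sigma_j^2)$. If $t_j\geq\ell$, then $|\bar x_{j,n_j}|\geq x$ and $t_j\geq\ell+e_j$. If $t_j<\ell$, then $e_j=0$ and $\sqrt{t_j}\,|\bar x_{j,n_j}|\geq\sqrt\ell\,x$, so $\sqrt{t_j}\,|\bar x_{j,n_j}-\mu_j|\geq\sqrt\ell\,(x-d_j)$. In both cases,
\begin{equation}
\label{eq:bestarm}
\frac{n_j}{N_0\sigma_j^2}\,|\bar x_{j,n_j}-\mu_j|^2\geq(\ell+e_j)(x-d_j)_+^2 .
\end{equation}

Next let $\mathcal R=\{i\neq j:e_i>0\}$. This set contains the selected arm, whose excess increased at the last step. For $i\in\mathcal R$ we have $n_i-1>B$, so the last patient on arm $i$ was allocated by the index. At that time the index of arm $i$ was minimal and equal to $\ell\,|\bar x_{i,n_i-1}|^2$. Hence $|\bar x_{i,n_i-1}|\leq x$, whereas $d_i\geq d_j+\delta$. Moreover,
\[
\sum_{i\in\mathcal R}\frac{n_i-1}{N_0\sigma_i^2}=\sum_{i\in\mathcal R}(\ell+e_i)\geq\ell+\sum_{i\neq j}e_i\geq\bar\ell-e_j .
\]
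It follows that
\begin{equation}
\label{eq:pool}
\sum_{i\in\mathcal R}\frac{n_i-1}{N_0\sigma_i^2}\,|\bar x_{i,n_i-1}-\mu_i|^2\geq(\bar\ell-e_j)(d_j+\delta-x)_+^2 .
\end{equation}

The two positive parts in \eqref{eq:bestarm} and \eqref{eq:pool} add up to at least $\delta$. By the Cauchy--Schwarz inequality, the sum of the two right sides is at least
\[
\delta^2\Big/\Bigl(\frac1{\ell+e_j}+\frac1{\bar\ell-e_j}\Bigr)\geq\theta\delta^2 .
\]
The last step holds because the denominator is convex in $e_j\in[0,\bar\ell-\ell]$ and equals $1/\theta$ at both ends.

Represent the responses on each arm as the successive terms of an iid sequence, independently across arms. We have shown that an error implies
\[
\sum_{i=1}^Kk_i\,|\bar x_{i,k_i}-\mu_i|^2/\sigma_i^2\geq N_0\theta\delta^2
\]
for some $(k_1,\dots,k_K)\in\{1,\dots,N\}^K$. For each fixed vector the left side is $\chi^2_{qK}$. A union bound gives \eqref{eq:errK}, and the rate follows from \eqref{eq:chi}.

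\medskip
\emph{Limiting allocation.} Write $d=d_{j^*}$ and fix $0<\eta<\delta/2$. By the strong law of large numbers, with probability tending to one, $|\bar x_{i,k}-\mu_i|\leq\eta$ for all $i$ and all $k\geq B$. On this event, the index of arm $j^*$ never exceeds $\ell(d+\eta)^2$. An inferior arm $j$ can then be chosen by the index only while
\[
\frac{n_j}{N_0\sigma_j^2}\leq\ell\,\frac{(d+\eta)^2}{(d_j-\eta)^2}<\ell .
\]
So only arm $j^*$ gains excess, and it is selected. At its last allocation by the index, its index is minimal and at least $\ell(d-\eta)_+^2$. Hence, at that time,
\[
\frac{n_j}{N_0\sigma_j^2}\geq\ell\,\frac{(d-\eta)_+^2}{(d_j+\eta)^2},\qquad j\neq j^* .
\]
No inferior arm receives a patient afterwards. Since $B=o(N)$ and $\eta$ is arbitrary, $N_j/N\to\ell\sigma_j^2r_j^2$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Substituting $\theta\sigma^2=c/(2K)$ in Theorem \ref{th:multi}(i) gives the lower bound. For the stated constants, $1/\ell+1/\bar\ell=2K\sigma^2/c=1/\theta$. We have $\ell<\bar\ell$ because $2c<K$. Condition \eqref{eq:budget} reads $(K-1)c/(2K-2c)\leq1/2$, which holds because $c\leq1$. Theorem \ref{th:multi}(ii) completes the proof.
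\end{proof}

\subsection{Proof of Theorem \ref{th:test}}
\label{sm:test}

\begin{proof}
Run the combined procedure and the fixed design on the same response sequences. They agree whenever step 2 is used. Let $W$ be the event that step 3 is used and makes a false claim. Then
\[
\alpha(\mu)\leq\alpha_{\mathcal T}(\mu)+\Prob_\mu(W),\qquad\beta(\mu)\leq\beta_{\mathcal T}(\mu)+\Prob_\mu(W).
\]
When $\delta(\mu)>0$, we also have $\Prob_\mu(W)\leq\beta_N(\mu)$. It remains to bound $\Prob_\mu(W)$ uniformly in $\mu$. Put $\delta_N=\sigma_{\max}N^{-1/6}$.

Suppose first that $\delta(\mu)\leq\delta_N/2$, which includes all null scenarios. Since $|\widehat\delta-\delta(\mu)|\leq2\max_i|\bar x_{i,B}-\mu_i|$, step 3 requires $|\bar x_{i,B}-\mu_i|\geq\delta_N/4$ for some $i$. Therefore
\[
\Prob_\mu(W)\leq K\,\Prob(\chi^2_q\geq N^{1/3}/16).
\]
Suppose instead that $\delta(\mu)>\delta_N/2$. Then $N_0\theta\delta(\mu)^2$ is at least a fixed multiple of $N^{2/3}$, and we apply \eqref{eq:err2} or \eqref{eq:errK}. By \eqref{eq:chi}, in both cases $\Prob_\mu(W)\leq\exp(-c_0N^{1/3})$ for some $c_0>0$ and all large $N$, uniformly in $\mu$.

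For a fixed scenario with $\delta(\mu)>0$, we have $\widehat\delta\to\delta(\mu)$ in probability, while $\delta_N\to0$. Step 3 is then used with probability tending to one, so the limiting allocation is that of the adaptive rule.
\end{proof}

We finish by checking the properties of the test based on \eqref{eq:ellipsoid}. A false claim requires the ellipsoid to miss $\mu$, so $\alpha_{\mathcal T}(\mu)\leq\alpha-\varepsilon_N$ for all $\mu$.

If the correct claim is not made, the ellipsoid contains a point $\nu$ with $|\nu_i|\leq|\nu_{j^*}|$ for some $i\neq j^*$. Then $|\nu_i-\mu_i|+|\nu_{j^*}-\mu_{j^*}|\geq\delta(\mu)$. In the norm that defines the ellipsoid, the distance from $\nu$ to $\mu$ is thus at least
\[
\delta(\mu)\,\bigl(\sigma_i^2/n_i+\sigma_{j^*}^2/n_{j^*}\bigr)^{-1/2}.
\]
The radius of the ellipsoid is bounded in $N$, so the vector of sample means is at least this far from $\mu$, up to a constant. By \eqref{eq:chi}, $\beta_{\mathcal T}$ satisfies \eqref{eq:rate} with
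\[
\theta=\lim_{N\to\infty}\ \min_{i\neq j}\ \bigl\{N(\sigma_i^2/n_i+\sigma_j^2/n_j)\bigr\}^{-1}.
\]
This equals $\theta_{\FR}$ under equal allocation in the two cases of Section \ref{subsec:rate}, and $(\sigma_1+\sigma_2)^{-2}$ for two arms with $n_j\propto\sigma_j$.

\end{document}
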